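# Near-Optimal Low-Rank Smoothing by Counting Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Ohannessian, and Orlitsky showed that a $k\times k$ conditional probability matrix of non-negative rank $m$ can be learned from $n$ samples with expected KL-risk at most $3100\frac{km}{n}\log^2(2n+k)$, provided that its entries are not too small. Their estimator is the global minimizer of an add-$\frac12$ penalized empirical risk. We give a short, self-contained proof of this theorem. The main observation is that the likelihood is a polynomial in the two matrix factors, with non-negative coefficients and few monomials. This controls all low-rank matrices at once, without quantization, covering, or a concentration inequality. The proof also removes the condition on the entries and lowers the constant to $17$.

## 1 Introduction

A bigram model assigns to each of $k$ contexts a distribution over $k$ words. If contexts influence words only through $m$ latent classes, then the matrix of these distributions is a product of two stochastic matrices with $km$ entries each. One therefore hopes for a risk of about $km/n$ rather than $k^2/n$. Under KL-risk the estimator must also be smoothed, since assigning probability zero to a possible word has infinite cost.

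Falahatgar, Ohannessian, and Orlitsky [7] proposed to apply add-$\frac12$ smoothing to each factor, and identified the penalized empirical risk that this procedure targets. Their main statistical result, Theorem 3 of [7], says that its global minimizer attains the rate $km/n$ up to a squared logarithm.

What makes this hard to prove? The minimizer has no closed form and is selected by the data from a non-convex continuum of matrices. The usual remedy is to approximate the continuum by a finite set and account for the error. We observe that the model already comes with a suitable finite set: the monomials of its likelihood. Each term of the likelihood is a function of the data times a function of the parameters. When its square root is divided by its mean, the parameters cancel, and nothing remains to be approximated.

This paper contributes:

- A uniform bound on the likelihood over all low-rank matrices, derived from $\sqrt a\le\sqrt{a+b}\le\sqrt a+\sqrt b$.
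- A complete proof of the sample complexity theorem of [7], for the same estimator and using none of the results of that paper.
- As a by-product, a bound for every low-rank matrix and every sample size, in expectation and with high probability.

We discuss earlier proofs in Section 2, fix notation in Section 3, and state the theorem in Section 4. Sections 5 and 6 contain the whole proof, and Section 7 closes with remarks.

## 2 Related Work

The argument of [7] quantizes both factors and proves a sub-Poisson concentration inequality for log-likelihood ratios. It then bounds the variance and scale of these ratios in terms of the risk, takes a union bound, integrates the tail, and de-quantizes. The lower bound on the true entries enters through the concentration step. We retain two of its observations: the estimator is bounded away from zero, and its empirical risk is small. Lemmas 2 and 3 prove these directly from optimality.

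We know of no other published proof for this estimator. The closest alternative would be to assemble one from the general theory of likelihood methods. That theory controls the Hellinger affinity through the square root of the likelihood ratio, as in Barron and Cover [1], Wong and Shen [13], and Zhang [15]. It then passes to KL-risk at a logarithmic price, by an inequality of Birgé and Massart [3] and Yang and Barron [14] (see [9] for a recent treatment). We borrow both ideas, and Lemma 5 is a version of that known inequality, proved here in full.

For a continuous model, this route needs a cover or a family of brackets. Examples are the bound of Bilodeau, Foster, and Roy for smoothed conditional maximum likelihood [2, Theorem 5] and recent work on admixture models [11, Appendix G]. One chooses a mesh, constructs and counts the cover, and tracks the approximation error through the likelihood and the affinity. That route could also dispense with a lower bound on the true entries, and it would still need counterparts of Lemmas 2, 3, and 5. Our simplification over it is Lemma 4, which eliminates the approximation stage altogether.

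Lemma 4 has its own antecedents. Grouping latent sequences by their counts is the method of types [6], a standard way of bounding Shtarkov sums in universal coding [12]. Grünwald and Mehta [8] bound excess risk through the Shtarkov sum of an exponentially tilted model, and Lemma 4 can be read as a bound on that sum at exponent $\frac12$. We have not seen the term-by-term normalization below used for this purpose.

Related estimation problems are treated in [5], for low-rank distributions under $\ell_1$-risk, and in [10], for unstructured conditional distributions under KL-risk.

## 3 Problem Statement

Let $\mathcal P_m$ be the set of products $WH$ of row-stochastic matrices of sizes $k\times m$ and $m\times k$. Fix $P=AB\in\mathcal P_m$, with $A$ and $B$ such factors, and a distribution $\pi$ on $[k]$. We observe independent pairs $(X_s,Y_s)$, $s=1,\dots,n$, each equal to $(i,j)$ with probability $\pi_iP_{ij}$. We consider only the finitely many samples of positive probability, so that $P_{X_sY_s}>0$ throughout.

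The KL-risk and the empirical risk of a stochastic matrix $Q$ are

$$
R(Q)=\sum_{ij}\pi_iP_{ij}\log\frac{P_{ij}}{Q_{ij}},
\qquad
R_n(Q)=\frac1n\sum_{s=1}^n\log\frac{P_{X_sY_s}}{Q_{X_sY_s}}.
$$

Logarithms are natural, and terms with $\pi_iP_{ij}=0$ are omitted. The estimator of [7] is $Q_n=WH$, where the stochastic factors $(W,H)$ globally minimize

$$
R_n(WH)+\frac1{2n}\sum_{i,\ell}\log\frac1{W_{i\ell}}+\frac1{2n}\sum_{\ell,j}\log\frac1{H_{\ell j}}. \tag{1}
$$

Ties may be broken arbitrarily. The unknown $P$ contributes only an additive constant to (1).

## 4 Main Results

We use the abbreviations

$$
d=km,\qquad \lambda=1+\log\Big(1+\frac{2n}{km}\Big),\qquad \Lambda=\log(2n+k).
$$

**Theorem 1** (Sample Complexity). *For every $n\ge1$, every $\pi$, and every $P\in\mathcal P_m$,*

$$
\mathbb E[R(Q_n)]\le\frac52\,\frac{km}{n}\,\lambda\,(5+2\Lambda). \tag{2}
$$

*In particular, for $n>3$,*

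$$
\mathbb E[R(Q_n)]\le17\,\frac{km}{n}\log^2(2n+k). \tag{3}
$$

Theorem 3 of [7] is (3) with the constant $3100$ and the additional hypothesis that $P_{ij}>\frac{km}{n}\log(2n+k)$ for all $i,j$. Summing over a row shows that this hypothesis forces $n>k^2m\log(2n+k)$. Theorem 1 also covers $n<k^2$, where there are fewer samples than matrix entries.

## 5 Estimator

It is convenient to exponentiate (1). Define the likelihood ratio and the penalty weight by

$$
L(Q)=\prod_{s=1}^n\frac{Q_{X_sY_s}}{P_{X_sY_s}}=e^{-nR_n(Q)},
\qquad
\Pi(W,H)=\prod_{i,\ell}\sqrt{W_{i\ell}}\;\prod_{\ell,j}\sqrt{H_{\ell j}}.
$$

Minimizing (1) is the same as maximizing $L(WH)\,\Pi(W,H)$. This function is continuous on a compact set and is positive when all rows are uniform. Hence a maximizer exists, and every maximizer has positive entries. A small perturbation makes this quantitative.

**Lemma 2** (Smoothing). *Every entry of $Q_n$ is at least $1/(2n+k)$.*

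*Proof.* Let $(W,H)$ be the maximizer, and fix $\ell$, $j$, and $t>0$. Add $t$ to $H_{\ell j}$ and divide row $\ell$ of $H$ by $1+t$. Each entry of $WH$ retains at least a fraction $1/(1+t)$ of its value, so $L$ is multiplied by at least $(1+t)^{-n}$. The weight $\Pi$ is multiplied by exactly $(1+t/H_{\ell j})^{1/2}(1+t)^{-k/2}$. Their product cannot increase, so

$$
1+t/H_{\ell j}\le(1+t)^{2n+k}.
$$

Comparing derivatives at $t=0$ gives $H_{\ell j}\ge1/(2n+k)$. Each entry of $WH$ is a convex combination of entries of $H$. ∎

## 6 Analysis

We first check that the penalty costs little empirical risk. This is a sample-by-sample version of [7, Lemma 5]. The proof mixes two parameters, a device familiar from the analysis of universal portfolios [4].

**Lemma 3** (Near-realizability). *On every sample, $nR_n(Q_n)\le d\lambda$.*

*Proof.* Compare the maximizer $(W,H)$ with

$$
W'=\frac{A+tW}{1+t},\qquad H'=\frac{B+tH}{1+t},\qquad\text{where } t=\frac d{2n}.
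$$

Entrywise, $W'H'\ge P/(1+t)^2$, so $L(W'H')\ge(1+t)^{-2n}\ge e^{-d}$. Each of the $2d$ entries of $(W',H')$ is at least $(1+1/t)^{-1}$ times the corresponding entry of $(W,H)$. By optimality,

$$
L(Q_n)\ge L(W'H')\,\frac{\Pi(W',H')}{\Pi(W,H)}\ge e^{-d}(1+1/t)^{-d}=e^{-d\lambda}.\qquad∎
$$

The central step shows that a low-rank matrix of small empirical risk is close to $P$. We measure closeness by the Hellinger affinity

$$
\rho(Q)=\sum_{ij}\pi_i\sqrt{P_{ij}Q_{ij}}.
$$

By independence, $\mathbb E\sqrt{L(Q)}=\rho(Q)^n$ for each fixed $Q$.

**Lemma 4** (Counting monomials). *There is a function $S\ge0$ of the sample, with $\mathbb E[S]\le e^{2d\lambda}$, such that on every sample*

$$
\sqrt{L(Q)}\le S\,\rho(Q)^n\qquad\text{for all }Q\in\mathcal P_m.
$$

*Proof.* Expand the likelihood ratio and collect equal monomials:

$$
L(WH)=\prod_{s=1}^n\frac{\sum_\ell W_{X_s\ell}H_{\ell Y_s}}{P_{X_sY_s}}=\sum_\alpha c_\alpha\,M_\alpha(W,H).
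$$

Here $M_\alpha$ ranges over the monomials of degree $n$ in the $d$ entries of $W$ and degree $n$ in the $d$ entries of $H$. Their number is

$$
\binom{n+d-1}{d-1}^2\le\binom{n+d}{d}^2\le\Big(\frac{e(n+d)}{d}\Big)^{2d}\le e^{2d\lambda}.
$$

The coefficients $c_\alpha\ge0$ depend on the sample but not on $(W,H)$. Discard those that vanish on every sample, and set

$$
S=\sum_\alpha\frac{\sqrt{c_\alpha}}{\mathbb E\sqrt{c_\alpha}}.
$$

Each summand has mean one, so $\mathbb E[S]\le e^{2d\lambda}$.

Now take any fixed $Q=WH$. Since $c_\alpha M_\alpha(W,H)\le L(Q)$, taking square roots and then expectations gives the deterministic inequality

$$
\sqrt{M_\alpha(W,H)}\;\mathbb E\sqrt{c_\alpha}\le\rho(Q)^n.
$$

Therefore, on every sample,

$$
\sqrt{L(Q)}\le\sum_\alpha\sqrt{c_\alpha}\,\sqrt{M_\alpha(W,H)}\le S\,\rho(Q)^n.\qquad∎
$$

The last ingredient is the classical passage from affinity to KL-risk [3, 14]. It requires a lower bound on $Q$ only.

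**Lemma 5** (Affinity to risk). *If every entry of a stochastic matrix $Q$ is at least $\epsilon>0$, then*

$$
R(Q)\le\Big(5+2\log\frac1\epsilon\Big)\big(1-\rho(Q)\big).
$$

*Proof.* For every $u>0$,

$$
u-1-\log u=\int_0^1\frac{(1-u)^2\,x}{1-x+xu}\,dx\le\int_0^1\frac{(1-u)^2}{1-x+u}\,dx=(1-u)^2\log\Big(1+\frac1u\Big). \tag{4}
$$

Let $U=\sqrt{Q_{XY}/P_{XY}}$, where $(X,Y)$ has distribution $(\pi_iP_{ij})$, and write $\rho=\rho(Q)$. Then $\mathbb E[U]=\rho$ and $\mathbb E[U^2]\le1$, so $\mathbb E[(1-U)^2]\le2(1-\rho)$. Also $1+1/U\le2/\sqrt\epsilon$. Thus (4) gives

$$
R(Q)=2\,\mathbb E[-\log U]\le2(1-\rho)+4(1-\rho)\log\frac2{\sqrt\epsilon}.
$$

The claim follows because $2+4\log2<5$. ∎

*Proof of Theorem 1.* Lemma 4 holds for all $Q$ simultaneously, so it applies to $Q_n$. Taking logarithms and using Lemma 3,

$$
n\big(1-\rho(Q_n)\big)\le-n\log\rho(Q_n)\le\log S+\frac n2R_n(Q_n)\le\log S+\frac{d\lambda}2.
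$$

By Lemma 2, we may apply Lemma 5 with $\epsilon=1/(2n+k)$. On every sample,

$$
R(Q_n)\le\frac{5+2\Lambda}{n}\Big(\log S+\frac{d\lambda}{2}\Big). \tag{5}
$$

Jensen's inequality gives $\mathbb E[\log S]\le\log\mathbb E[S]\le2d\lambda$, which proves (2).

If $n>3$, then $\Lambda\ge\log9>2$. Hence $\lambda\le1+\Lambda\le\frac32\Lambda$ and $5+2\Lambda\le\frac92\Lambda$. Since $\frac52\cdot\frac32\cdot\frac92<17$, we obtain (3). ∎

## 7 Conclusion

The sample complexity of add-$\frac12$ low-rank smoothing follows from two perturbations of the optimum, one scalar inequality, and a count of monomials. The data enter the bound (5) only through $S$, so a tail bound comes with no further work. By Markov's inequality, for any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R(Q_n)\le\frac{5+2\Lambda}{n}\Big(\frac52\,km\,\lambda+\log\frac1\delta\Big).
$$

As in [7], the guarantee concerns the global minimizer. The convergence of the iterative algorithm and the minimax lower bound are separate results of that paper, which we neither use nor reprove. Our two logarithms have distinct sources: $\lambda$ comes from the number of monomials and the penalty, and $\Lambda$ from the smallest probability the estimator can assign. The present argument does not settle whether either can be removed.
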